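\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PF}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Prob}{\mathrm{Prob}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{A Converse Theorem for Locally Bounded Lyapunov Densities of Generic Planar Stochastic Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the Lyapunov measure of a stable stochastic system can be chosen to have a continuous density. The question is answered for an open and dense set of almost surely exponentially stable linear systems in the plane, given by independent draws from finitely many invertible matrices. For these systems, a Lyapunov measure with geometric rate and with density locally bounded away from the origin exists if and only if, for some $s>2$, the moment of order $s-2$ decays exponentially and a weighted joint spectral radius depending on $s$ is less than one. The density can then be taken to be a polynomial divided by a power of the norm. The second condition cannot be dropped: we give a mean square stable system for which every Lyapunov density is unbounded on every open set. The proof rests on an exact formula, valid for matrices with algebraic entries, for the spectral radius of the Perron-Frobenius operator on continuous homogeneous densities. The formula also gives a local criterion for nonlinear planar systems with algebraic linearization.
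\end{abstract}

\section{Introduction}

Stability of an equilibrium can be certified by a function that decreases along trajectories, or by a density that decreases under transport. The second method is due to Rantzer \cite{Rantzer01}. Its discrete-time form is the Lyapunov measure of Vaidya and Mehta \cite{VM}, a measure contracted by the Perron-Frobenius (P-F) operator. The method was carried over to stochastic differential equations in \cite{vanHandel}, to randomly perturbed maps by Vaidya \cite{Vaidya}, and to more general Markov processes in \cite{KCW}.

The converse theorems in \cite{VM,Vaidya} build a Lyapunov measure from a series in the P-F operator, and they give no pointwise control of its density. Measurable densities are also the setting of \cite{KWL}. In applications more is required. Convex programming searches among quotients of a polynomial by a power of a polynomial \cite{PPR}. The relation between Lyapunov measures and Lyapunov functions in \cite[Sec.~V]{Vaidya} starts from the hypothesis
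\begin{equation}
a_1|x|^{-s}\le\rho(x)\le a_2|x|^{-s}\label{pole}
\end{equation}
on the density. For a stable deterministic linear system this costs nothing, because a large negative power of a quadratic Lyapunov function is a Lyapunov density. Nonlinear deterministic converses are found in \cite{Rantzer02,Monzon}, and an obstruction caused by saddle points is described in \cite{Angeli}. For stochastic linear systems, moment stability always yields a continuous homogeneous Lyapunov function \cite{OM}. We have not found the dual question in the literature: \emph{which stable stochastic systems have a continuous, or at least locally bounded, Lyapunov density?}

We study this question for planar linear systems whose matrix is drawn from a finite set of invertible matrices, the finite noise model used for computation in \cite{Vaidya}. Two growth rates appear. The moment rate $M(s)$ is the growth rate of the moment of order $s-2$. The focusing rate $F(s)$ measures how fast a single noise sequence can concentrate mass, after its probability is taken into account. Put $\gamma_*=\inf_{s\ge2}\max\{M(s),F(s)\}$. For almost surely exponentially stable systems we prove the following.
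\begin{enumerate}
\item If the matrices have no common invariant line and their joint spectral radius is not one, then no locally bounded Lyapunov density has a rate smaller than $\gamma_*$ (Theorem~\ref{necessary}). Neither homogeneity nor a bound such as (\ref{pole}) is assumed.
\item If the matrices have algebraic entries and their projective actions freely generate a free group, then every rate in $(\gamma_*,1]$ is achieved by a polynomial divided by a power of $|x|$ (Theorem~\ref{sufficient}).
\item For an open and dense set of tuples of matrices, a locally bounded density with rate less than one exists if and only if $\gamma_*<1$ (Theorem~\ref{generic}).
\end{enumerate}
In particular, for the systems in 2) and 3), stability alone gives a smooth density when the condition number of each matrix is less than the reciprocal of its probability. This threshold is sharp. Above it there are mean square stable systems all of whose Lyapunov densities are unbounded on every open set.

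The difficult direction is sufficiency. Exponentially many noise sequences contribute to the density at a point, and they might cooperate to produce a peak that neither the average nor any single sequence detects. We show that, for algebraic entries, this can happen only through exact coincidences (Theorem~\ref{formula}).

The closest earlier work on such overlaps is in dimension theory. Hochman \cite{Hochman} treated self-similar measures, and Hochman and Solomyak \cite{HS} treated Furstenberg measures. Shmerkin \cite{Shmerkin} obtained $L^q$ dimensions of self-similar measures, from which Jordan and Rapaport \cite{JR} deduced a formula for projections of ergodic measures. For uniformly hyperbolic matrices, Usuki \cite{Usuki} proved a dichotomy for the $L^q$ spectrum and showed that common fixed points can spoil the expected formula. Rush \cite{Rush} relates Frostman exponents to the transfer operators of the matrix product, for which see also \cite{GL}. Our problem leads to projective maps that need not contract and that are chosen with merely measurable, place-dependent probabilities. We therefore prove the required entropy estimate directly. Its plan is Hochman's: a measure that gains no entropy from averaging is nearly invariant under small translations, and this is impossible at most scales when its dimension is less than one. The use of an extremal invariant measure to obtain a bound at every point follows Furstenberg's approach to intersections, as in \cite{Austin}.

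Section~\ref{sec_prelim} contains the definitions and reduces the P-F operator to the circle. The necessary condition is proved in Section~\ref{sec_nec}. Section~\ref{sec_entropy} gives the entropy estimate, and Section~\ref{sec_radius} uses it to compute the spectral radius. The converse theorems are in Section~\ref{sec_converse}, examples in Section~\ref{sec_examples}, and conclusions in Section~\ref{sec_concl}.

\section{Preliminaries}\label{sec_prelim}

Fix $Q\ge2$ and positive probabilities $p_1,\ldots,p_Q$. We consider
\begin{equation}
x_{n+1}=A_{\xi_n}x_n,\qquad x_n\in\R^2,\label{sys}
\end{equation}
where $A_1,\ldots,A_Q\in GL_2(\R)$ and the $\xi_n$ are independent with $\Prob\{\xi_n=\ell\}=p_\ell$. For a word $w=w_1\cdots w_n$ of length $|w|=n$, write
\[A_w=A_{w_1}\cdots A_{w_n},\quad p_w=p_{w_1}\cdots p_{w_n},\quad J_w=|\det A_w|.\]
Norms are Euclidean and logarithms are to base two. The letter $C$ denotes positive constants that may change from line to line. The P-F operator acts on densities by
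\[\PF\rho(x)=\sum_{\ell=1}^Q p_\ell J_\ell^{-1}\rho(A_\ell^{-1}x).\]

\begin{definition}[Lyapunov density]
Let $0<\gamma\le1$. A Lyapunov density with rate $\gamma$ is a measurable function $\rho\ge0$, not almost everywhere zero, that is integrable outside each neighborhood of the origin and satisfies $\PF\rho\le\gamma\rho$ almost everywhere. It is \emph{geometric} if $\gamma<1$. It is \emph{locally bounded} if it is essentially bounded on compact subsets of $\R^2\setminus\{0\}$. It is of \emph{polynomial type} if
\[\rho(x)=U(x)\,|x|^{-s-\deg U}\]
with $s>2$ and $U$ a positive definite homogeneous polynomial.
\end{definition}

The definition in \cite{Vaidya} uses a strict inequality. The densities constructed below satisfy it, and our negative results hold for either convention.

The Lyapunov exponent and the joint spectral radius are
\[\lambda=\lim_n\frac1n\sum_{|w|=n}p_w\log\|A_w\|,\qquad \hat r=\lim_n\max_{|w|=n}\|A_w\|^{1/n}.\]
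By the Furstenberg-Kesten theorem \cite{FK}, $\lambda<0$ is equivalent to almost sure exponential stability.

\begin{definition}[Moment and focusing rates]
For $s\ge2$, let
\begin{align*}
M(s)&=\lim_n\Big(\sum_{|w|=n}p_w\|A_w\|^{s-2}\Big)^{1/n},\\
F(s)&=\lim_n\Big(\max_{|w|=n}p_wJ_w^{-1}\|A_w\|^s\Big)^{1/n},
\end{align*}
and let $\gamma_*=\inf_{s\ge2}\max\{M(s),F(s)\}$.
\end{definition}

By submultiplicativity, both limits are infima over $n$. Note that $M(2)=1$, and that $F(s)^{1/s}$ is the joint spectral radius of the matrices $(p_\ell/J_\ell)^{1/s}A_\ell$.

Without a regularity requirement, the series of \cite{Vaidya} settles existence.

\begin{lemma}\label{exists}
If $\lambda<0$, then $M(s)<1$ for all $s>2$ close enough to $2$, and (\ref{sys}) has a positive geometric Lyapunov density.
\end{lemma}
\begin{IEEEproof}
For large $n$, the sum $\sum_{|w|=n}p_w\|A_w\|^{s-2}$ has value one and negative derivative at $s=2$. This gives the first claim. Take $M(s)<\gamma<1$ and a Gaussian density $\rho_0$. Then $\rho=\sum_{n\ge0}\gamma^{-n}\PF^n\rho_0$ satisfies $\int|x|^{s-2}\rho<\infty$ and $\PF\rho=\gamma(\rho-\rho_0)$.
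\end{IEEEproof}

\begin{definition}
The tuple $(A_1,\ldots,A_Q)$ is \emph{irreducible} if its members have no common invariant real line. It is \emph{algebraic} if each $A_\ell$ is a real multiple of a matrix with algebraic entries. It is \emph{free} if the images of the $A_\ell$ in $PGL_2(\R)$ freely generate a free group.
\end{definition}

The stabilizer of a line is solvable, so free tuples are irreducible. No arithmetic condition is placed on the $p_\ell$. The next lemma is a form of Tits' ping-pong argument \cite{Tits}.

\begin{lemma}\label{dense}
Let $G_1,\ldots,G_Q$ be nonsingular integer matrices whose reductions modulo a prime $q$ have rank one, and suppose the $2Q$ images and kernels of the reductions are distinct. Then the tuple is free. Free algebraic tuples are dense in $GL_2(\R)^Q$.
\end{lemma}
\begin{IEEEproof}
The projective inverse of $G_\ell$ is its adjugate, whose reduction has the image and kernel of $G_\ell$ interchanged. In a nonempty reduced word, the image of a letter therefore differs from the kernel of the letter to its left. The product has rank one modulo $q$ and is not scalar.

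If $q>2Q$, reductions with the stated property exist. Given a real tuple and a large $N$, choose integer matrices $G_\ell$ with these reductions and with entries within $q$ of those of $NA_\ell$. Then $G_\ell/N\to A_\ell$.
\end{IEEEproof}

\subsection{Reduction of the P-F operator to the circle}

Identify $\theta\in\T=\R/\mathbb Z$ with the line through $e(\theta)=(\cos\pi\theta,\sin\pi\theta)$, and write $|A\theta|$ for $|Ae(\theta)|$. The matrix $A_w$ induces a diffeomorphism $g_w$ of $\T$ with $|g_w'(\theta)|=J_w/|A_w\theta|^2$. Comparing determinants shows that every projective map $g$ satisfies
\begin{equation}
|\sin\pi(g\theta-g\theta')|=|g'(\theta)g'(\theta')|^{1/2}|\sin\pi(\theta-\theta')|.\label{chord}
\end{equation}
For $s\ge2$ define the weights
\[\omega_w(\theta)=p_wJ_w^{-1}|A_w\theta|^s,\]
so that $\omega_{uv}(\theta)=\omega_u(g_v\theta)\omega_v(\theta)$. For $f\in C(\T)$, let $\rho_f(x)=|x|^{-s}f(\R x)$. Then $\PF\rho_f=\rho_{\cL_sf}$, where
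\[\cL_s^nf(\theta)=\sum_{|w|=n}\omega_w(g_w^{-1}\theta)f(g_w^{-1}\theta).\]
The spectral radius of $\cL_s$ on $C(\T)$ is
\[R(s)=\lim_n\|\cL_s^n1\|_\infty^{1/n}=\inf_n\|\cL_s^n1\|_\infty^{1/n}.\]
We also need the largest weight carried from one line exactly onto another:
\[K_n=\sup_{\theta,\theta'}\sum_{|w|=n,\ g_w\theta'=\theta}\omega_w(\theta'),\qquad K(s)=\limsup_nK_n^{1/n}.\]

\begin{lemma}\label{reduction}
We have $F(s)\le K(s)\le R(s)$ and $M(s)\le R(s)$. If $s>2$ and $R(s)<\gamma\le1$, there is a Lyapunov density $\rho_f$ of polynomial type with rate $\gamma$.
\end{lemma}
\begin{IEEEproof}
The first two inequalities follow by dropping terms. A change of variable gives
\[\int_\T\cL_s^n1=\sum_{|w|=n}p_w\int_\T|A_w\theta|^{s-2}d\theta\ge\frac1C\sum_{|w|=n}p_w\|A_w\|^{s-2},\]
which proves the third.

Take $R(s)<\gamma'<\gamma$. The function $f_0=\sum_{n\ge0}(\gamma')^{-n}\cL_s^n1$ is continuous and positive, and $\cL_sf_0\le\gamma'f_0$. A trigonometric polynomial $f$ close enough to $f_0$ is positive and satisfies $\cL_sf<\gamma f$. It is the restriction to the unit circle of a homogeneous polynomial of even degree. Finally, $\rho_f$ is integrable at infinity because $s>2$.
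\end{IEEEproof}

\section{Lyapunov density and the two growth rates}\label{sec_nec}

Lemma~\ref{reduction} concerns homogeneous densities. A general density might hope to satisfy the moment condition with one exponent and the focusing condition with another. Our first main result excludes this.

\begin{theorem}\label{necessary}
Let the tuple be irreducible, with $\lambda<0$ and $\hat r\ne1$. If (\ref{sys}) has a locally bounded Lyapunov density with rate $\gamma$, then $\gamma\ge\gamma_*$.
\end{theorem}
\begin{IEEEproof}
If $\hat r<1$, then $M(s)$ and $F(s)$ tend to zero as $s\to\infty$, and $\gamma_*=0$. Assume $\hat r>1$. In this proof $C$ is independent of the integers $n$ and $k$.

\emph{Step 1: an upper bound.} For $x\ne0$, the vectors $x,A_1x,\ldots,A_Qx$ span the plane. By compactness, for every matrix $A$ and every $x$ there is a word $u$ of length zero or one with
\begin{equation}
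C^{-1}\|A\||x|\le|AA_ux|\le C\|A\||x|.\label{connect}
\end{equation}
Keeping one term of $\PF^{|w|}\rho\le\gamma^{|w|}\rho$ gives, for almost every $x$ and all $w$,
\begin{equation}
\rho(A_wx)\ge\gamma^{-|w|}p_wJ_w^{-1}\rho(x).\label{oneword}
\end{equation}
Since $\hat r>1$, (\ref{connect}) provides finitely many words such that, for each $x$, one of them at least doubles $|x|$. Since $\lambda<0$, some product has norm at most $1/2$. Each $x\ne0$ is thus carried into a fixed compact annulus by a word of length at most $C(1+|\log|x||)$. Local boundedness and (\ref{oneword}) give
\begin{equation}
|x|^2\rho(x)\le2^{C(1+|\log|x||)}\quad\text{a.e.}\label{upper}
\end{equation}

\emph{Step 2: blocks.} Suppose $\epsilon=\log(\gamma_*/\gamma)>0$, and let $n$ be large. We use two kinds of blocks, each with a gain $b$ and a shift $\tau$. A \emph{spreading block} is a nonempty set
\[\mathcal W_t=\{w:|w|=n,\ t-1<\log\|A_w\|\le t\},\qquad t\in\mathbb Z,\]
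with $b=\log(\gamma^{-n}\sum_{w\in\mathcal W_t}p_w)$ and $\tau=t$. A \emph{focusing block} is one word $v$ of length $n$, with
\[b=\log(\gamma^{-n}p_vJ_v^{-1}\|A_v\|^2),\qquad\tau=\log\|A_v\|.\]
All shifts satisfy $|\tau|\le Cn$, and there are at most $Cn$ spreading blocks. Since $M(s)$ and $F(s)$ are infima over $n$, we have for every $s\ge2$
\[\max_{\text{blocks}}\,\big(b+(s-2)\tau\big)\ge\epsilon n-\log(Cn)\ge\epsilon n/2.\]
By linear programming duality, some convex combination of blocks has mean gain at least $\epsilon n/2$ and mean shift at least zero.

By the Furstenberg-Kesten theorem and $\gamma\le1$, some spreading block has $\tau\le\lambda n/2$ and $b\ge-\log(Cn)$. Mix in this block until the mean shift is zero. The earlier combination keeps a weight bounded below independently of $n$. We obtain weights $\pi_j$ on the blocks with mean shift zero and mean gain at least $cn$, where $c>0$ does not depend on $n$.

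\emph{Step 3: a lower bound.} Let $\Omega(t,d)=\{x:|\log|x|-t|\le d\}$. A block of shift $\tau$ is used to pass from $\Omega=\Omega(t,d)$ to $\Omega'=\Omega(t+\tau,d+C)$. For a spreading block $\mathcal W$ and $x\in\Omega$, (\ref{connect}) gives
\[\sum_{|v|\in\{n,n+1\}}p_v1_{\Omega'}(A_vx)\ge\min_\ell p_\ell\sum_{w\in\mathcal W}p_w.\]
The integral of the left side against $\rho$ is at most $2\gamma^n\int_{\Omega'}\rho$. Hence
\[\int_{\Omega'}\rho\ge2^{b-C}\int_\Omega\rho.\]
For a focusing block, (\ref{connect}) and (\ref{oneword}) give
\[\esssup_{\Omega'}|x|^2\rho\ge2^{b-C}\esssup_\Omega|x|^2\rho.\]
We can pass from the first kind of estimate to the second, since $\int_{\Omega(t,d)}\rho\le Cd\,\esssup_{\Omega(t,d)}|x|^2\rho$.

Start from a fixed annulus of positive mass. Apply $\lfloor k\pi_j\rfloor$ copies of block $j$, with all spreading blocks first. The total shift is $O_n(1)$ and the total gain is at least $cnk-O_n(1)$. On the final annulus $|\log|x||\le Ck+O_n(1)$, while
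\[\esssup|x|^2\rho\ge2^{cnk-Ck-O_n(1)}.\]
For $n$ large and $k\to\infty$, this contradicts (\ref{upper}).
\end{IEEEproof}

\section{Entropy of backward chains}\label{sec_entropy}

The sum $\cL_s^n1(\theta)$ runs over backward orbits of $\theta$. In this section we show that a stationary random backward orbit either satisfies an entropy inequality or has an endpoint that is almost determined, at every exponential scale, by its starting point. No assumption on the tuple is needed. We write $H$ for Shannon entropy and $I$ for mutual information.

\begin{definition}[Backward chain]
A backward chain is a stationary ergodic process $(\theta_j,\zeta_{j+1})_{j\ge0}$ in $\T\times\{1,\ldots,Q\}$ such that $\theta_{j-1}=g_{\zeta_j}\theta_j$ and
\[\Prob\{\zeta_{j+1}=\ell\mid\theta_0,\zeta_1,\ldots,\zeta_j\}=q_\ell(\theta_j)\]
for some Borel functions $q_\ell$.
\end{definition}

Let $\eta$ be the law of $\theta_0$ and put $W_n=\zeta_1\cdots\zeta_n$, so that $\theta_0=g_{W_n}\theta_n$. Define
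\begin{gather*}
h=\lim_nH(W_n)/n,\qquad a=H(\zeta_1\mid\theta_0),\\
S_n=-\log|g_{W_n}'(\theta_n)|,\qquad\chi=E[S_1].
\end{gather*}
Then $H(W_n\mid\theta_0)=na$ and $H(W_n)\ge nh\ge na$. The $S_n$ are Birkhoff sums of a bounded function, so $S_n/n\to\chi$ almost surely and in $L^1$.

\begin{assumption}\label{deficient}
For the rest of this section, $h-a<\chi$. Thus $\chi>0$, and $\alpha=(h-a)/\chi$ lies in $[0,1)$.
\end{assumption}

By Fubini's theorem, we can choose an origin for the dyadic partitions of $\T$ with respect to which $\eta$-almost every point is normal in base two. In particular, endpoints of cells carry no mass. Let $[\theta]_t$ be the cell of level $\lfloor t\rfloor$, of length $2^{-\lfloor t\rfloor}$, containing $\theta$. Let $B(\theta,r)$ be the closed arc of radius $r$ about $\theta$.

Part 3) of the next lemma is a dimension formula of the type proved by Feng and Hu \cite{FH}.

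\begin{lemma}\label{info}
The following hold.
\begin{enumerate}
\item $I(W_n;\theta_n)=o(n)$ and $\sup_jI(W_j;[\theta_j]_m)=o(m)$.
\item $I(W_n;\theta_0\mid[\theta_0]_{\chi n})=o(n)$.
\item $-m^{-1}\log\eta([\theta_0]_m)\to\alpha$ in $L^1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By (\ref{chord}), the set $\{g_w\theta:|g_w'(\theta)|\le t\}$ has diameter at most $t$. For each $\epsilon>0$, with probability tending to one, $\theta_0$ therefore lies in a set of diameter $2^{-(\chi-\epsilon)n}$ determined by $W_n$. It follows that $\theta_0$ is almost surely a function of $(\zeta_j)_{j\ge1}$, and that
\begin{equation}
H([\theta_0]_{\chi n}\mid W_n)=o(n).\label{coding}
\end{equation}

1) Put $H_n=H(W_n)$. The increments of $H_n$ are at least $h$, so
\begin{align*}
I(W_j;\zeta_{j+1}\cdots\zeta_{j+n})&=H_j+H_n-H_{j+n}\\
&\le\min\{H_j-jh,\ H_n-nh\}.
\end{align*}
Since $\theta_j$ is a function of $\zeta_{j+1},\zeta_{j+2},\ldots$, letting $n\to\infty$ gives the first claim. For the second, take $n=\lceil m/\chi\rceil$ and apply (\ref{coding}) to the process shifted by $j$.

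2) Choose $k$ with $H(\zeta_1\mid[\theta_0]_k)\le a+\epsilon$, and let $D=[\theta_0]_{(\chi+2\epsilon)n}$. With probability tending to one,
\[|(g_{W_j}^{-1})'(\theta_0)|=2^{S_j}\le2^{(\chi+\epsilon)n}\quad\text{for all }j\le n.\]
By (\ref{chord}), the points of $D$ obeying this derivative bound have an image under $g_{W_j}^{-1}$ of diameter $O(2^{-\epsilon n})$. So $(D,W_j)$ predicts $[\theta_j]_k$ with error probability $o(1)$, uniformly in $j\le n$. By Fano's inequality,
\[H(W_n\mid D)=\sum_{j<n}H(\zeta_{j+1}\mid D,W_j)\le n(a+\epsilon)+o(n).\]
Replacing $D$ by $[\theta_0]_{\chi n}$ adds at most $2\epsilon n+1$. Subtract $H(W_n\mid\theta_0)=na$ and let $\epsilon\to0$.

3) Let $D_n=[\theta_0]_{\chi n}$, and let $P(\cdot\mid\cdot)$ denote the conditional probability of the observed value. By Bayes' rule,
\begin{align*}
-\log\eta(D_n)={}&-\log P(W_n)+\log P(W_n\mid\theta_0)\\
&-\log P(D_n\mid W_n)-X_n,
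\end{align*}
where $X_n=\log\big(P(W_n\mid\theta_0)/P(W_n\mid D_n)\big)$. Divide by $n$. In $L^1$, the first term tends to $h$ by the Shannon-McMillan theorem, the second to $-a$ by the ergodic theorem, and the third to zero by (\ref{coding}). Also $E[X_n]=o(n)$ by 2), and $E[2^{-X_n}]\le1$, so $E|X_n|=o(n)$. Monotonicity in $m$ completes the proof.
\end{IEEEproof}

Next we show that $\eta$ looks at most $\alpha$-dimensional on most long ranges of scales. This is an analogue of the uniform entropy dimension of \cite{Hochman}. For $\theta$ in the support of $\eta$, let
\[\Delta_{i,m}(\theta)=\log\frac{\eta(B(\theta,2^{-i}))}{\eta(B(\theta,2^{-i-m}))}.\]

\begin{lemma}\label{thin}
For every $\beta>\alpha$,
\[\lim_{m\to\infty}\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\eta\{\Delta_{i,m}>\beta m\}=0.\]
\end{lemma}
\begin{IEEEproof}
Telescoping gives $\sum_{i\le N}\Delta_{i,m}(\theta)\le-m\log\eta([\theta]_{N+m})$. By Lemma~\ref{info},
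\begin{equation}
\limsup_N\frac1N\sum_{i=1}^N\int\Delta_{i,m}\,d\eta\le\alpha m.\label{mean}
\end{equation}
If $\alpha=0$, Markov's inequality finishes the proof. Otherwise fix $0<\alpha'<\alpha$ and put $\Gamma_i=\{\Delta_{i,m}<\alpha'm\}$. We will prove
\begin{equation}
\lim_{m\to\infty}\limsup_N\frac1N\sum_{i=1}^N\eta(\Gamma_i)=0.\label{heavy}
\end{equation}
This suffices. Indeed,
\[\Delta_{i,m}/m\ge\alpha'1_{\Gamma_i^c}+(\beta-\alpha')1_{\{\Delta_{i,m}>\beta m\}},\]
so (\ref{mean}) and (\ref{heavy}) bound the upper limit in the lemma by $(\alpha-\alpha')/(\beta-\alpha')$. We then let $\alpha'\to\alpha$.

\emph{Step 1.} Fix $\alpha_1<\alpha$. For each word $w$, let $\mathcal E_w$ be a union of at most $2^{\alpha_1m}$ cells of level $m$. We claim that $\Prob\{\theta_j\in\mathcal E_{W_j}\}\to0$ as $m\to\infty$, uniformly in $j$ and in the sets.

Take $\alpha_1<\alpha_2<\alpha$ and discard the cells of mass greater than $2^{-\alpha_2m}$. Their total mass is $o(1)$ by Lemma~\ref{info}. If $W_j$ and $[\theta_j]_m$ were independent, the remaining event would have probability at most $2^{-(\alpha_2-\alpha_1)m}$. By the data processing inequality, its actual probability is at most
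\[\frac{I(W_j;[\theta_j]_m)+1}{(\alpha_2-\alpha_1)m}=o(1).\]

\emph{Step 2.} Consider points of $\Gamma_i$ in an arc of length $2^{-i-1}$ whose balls of radius $2^{-i-m}$ are disjoint. All these balls lie within distance $2^{-i}$ of the center of the lightest one. Hence there are fewer than $2^{\alpha'm}$ of them. The part of $\Gamma_i$ in such an arc is therefore covered by $2^{\alpha'm}$ arcs of length $2^{2-i-m}$.

\emph{Step 3.} Let $b_0$ bound the increments of $S_j$ in absolute value. Let $E_w$ be the set of $\theta$ such that $g_w\theta\in\Gamma_i$ for some $i\ge1$ with $|i+\log|g_w'(\theta)||\le b_0$. Put $k=\lfloor\sqrt m\rfloor$. Set aside the cell of level $k$ containing a direction least stretched by $A_w$, together with its two neighbors.

On any other cell of level $k$ we have $|A_w\theta|\ge2^{-k}\|A_w\|$, so $\log|g_w'|$ varies by at most an absolute constant. On that cell only boundedly many $i$ occur, and the image of the cell has length $O(2^{-i})$. By Step 2, its intersection with $E_w$ is covered by $O(2^{\alpha'm})$ cells of level $m$. Thus $E_w$ is covered by three cells of level $k$ and $O(2^{k+\alpha'm})$ cells of level $m$. Step 1, applied at both levels, gives
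\[\sup_j\Prob\{\theta_j\in E_{W_j}\}\to0\quad\text{as }m\to\infty.\]

If $\theta_0\in\Gamma_i$ and $j$ is the first index with $S_j\ge i$, then $\theta_j\in E_{W_j}$. Each $j$ arises from at most $b_0+1$ values of $i$. With probability tending to one as $N\to\infty$, every $i\le N$ gives $j\le2N/\chi$. Taking expectations proves (\ref{heavy}).
\end{IEEEproof}

We now turn small mutual information into a local comparison of measures. Fix $0<\delta<1/2$. Say that $\mu$ \emph{matches} $\eta$ at $(x,r)$ if there is $c>0$ such that
\begin{align*}
\mu(x+\Lambda)&\le(1+\delta)\,c\,\eta(x+(1+\delta)\Lambda),\\
c\,\eta(x+\Lambda)&\le(1+\delta)\,\mu(x+(1+\delta)\Lambda)
\end{align*}
for all intervals $\Lambda=[-u,v]$ with $u,v\in[\delta r,r/\delta]$.

\begin{lemma}\label{match}
Let $X_n$ have law $\eta$, and let $k_n=O(n)$ be nonnegative integers with $I(W_n;X_n\mid[X_n]_{k_n})=o(n)$. Let $\mu_w$ be the law of $X_n$ given $W_n=w$. For fixed $\delta$ and $L$, the expected number of integers $i\in[k_n,k_n+Ln]$ for which $\mu_{W_n}$ does not match $\eta$ at $(X_n,2^{-i})$ is $o(n)$.
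\end{lemma}
\begin{IEEEproof}
Write $X=X_n$, and fix an integer $b$ with $2^{-b}\le\delta^2$. For $i>k_n+b$ put $D=[X]_{i-b}$, and consider three conditions:
\begin{itemize}
\item[(a)] $B(X,2^{1-i}/\delta)\subset D$;
\item[(b)] $\eta([X]_{i+b})\ge2^{-3b}\eta(D)$;
\item[(c)] $\mu_{W_n}(\cdot\mid D)$ and $\eta(\cdot\mid D)$ differ by at most $2^{-4b}$ on every union of cells of level $i+b$.
\end{itemize}
By normality, (a) fails for a set of $i$ of asymptotic density at most $2^{2-b}/\delta$. Condition (b) fails with probability at most $2^{-b}$, since $D$ contains $2^{2b}$ cells of level $i+b$. The chain rule gives
\[\sum_{i>k_n+b}I(W_n;[X]_{i+b}\mid[X]_{i-b})\le2b\,I(W_n;X\mid[X]_{k_n}).\]
By the inequalities of Pinsker and Markov, (c) fails for $o(n)$ values of $i$ in expectation. The expected number of indices in our range where some condition fails is thus $O(2^{-b}n)+o(n)$, with an implied constant independent of $b$.

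Suppose all three conditions hold. Let $\Lambda$ be as in the definition of matching, with $r=2^{-i}$, and let $\Lambda^*$ be the union of the cells of level $i+b$ meeting $X+\Lambda$. Then
\[X+\Lambda\subset\Lambda^*\subset X+(1+\delta)\Lambda\subset D.\]
By (b), $\eta(\Lambda^*\mid D)\ge2^{-3b}$. By (c), the ratio $\mu_{W_n}(\Lambda^*\mid D)/\eta(\Lambda^*\mid D)$ is within $2^{-b}\le\delta/2$ of one. So matching holds with $c=\mu_{W_n}(D)/\eta(D)$. Since $b$ is arbitrarily large, the lemma follows.
\end{IEEEproof}

\begin{theorem}\label{rigid}
Under Assumption~\ref{deficient}, for every integer $L\ge1$,
\[H([\theta_n]_{Ln}\mid\theta_0)=o(n).\]
\end{theorem}
\begin{IEEEproof}
Put $N=Ln$. Fix $\beta\in(\alpha,1)$ and an integer $l\ge1$. Choose $m$ so large that $(1-\beta)m>l+4$ and the upper limit over $N$ in Lemma~\ref{thin} is at most $1/l$. Put $k_0=2^{m-l-3}$. Then choose $\delta\le2^{-m-l-10}$ so small that $\sigma=2^{3\delta}(1+\delta)^4$ satisfies $\sigma^{k_0}\le2$.

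\emph{Step 1: good scales.} Let $\nu_w$ be the law of $\theta_n$ given $W_n=w$. The law of $\theta_0$ given $W_n=w$ is its image $g_w\nu_w$. For a pair $(w,z)$ and an integer $i$, write
\[y=g_w^{-1}z,\qquad S=-\log|g_w'(y)|,\qquad r=2^{-i}.\]
Call $(w,z)$ \emph{good at $i$} if:
\begin{itemize}
\item[(i)] $\nu_w$ matches $\eta$ at $(y,r)$;
\item[(ii)] $g_w\nu_w$ matches $\eta$ at $(z,2^{-\lfloor S\rfloor}r)$;
\item[(iii)] $r\le\delta^2$, $S\ge0$, and $|S+\log|g_w'||\le\delta$ on $B(y,r/\delta)$;
\item[(iv)] $y$ is in the support of $\eta$, and
\[\eta(B(y,2k_0r))\le2^{\beta m}\eta(B(y,2^{-l-2}r)).\]
\end{itemize}
We count, in expectation, the indices $1\le i\le N$ at which $(W_n,\theta_0)$ is not good. Lemmas~\ref{info} and~\ref{match}, with $X_n=\theta_n$ and $k_n=0$, show that (i) fails $o(n)$ times. The same holds for (ii), using $X_n=\theta_0$, $k_n=\lfloor\chi n\rfloor$ and $E|S_n-k_n|=o(n)$.

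For (iii), use orthonormal frames with first vectors $e(\theta_j)$. In these frames $A_{\zeta_j}$ is upper triangular, and the ratio of its second diagonal entry to its first has modulus $2^{S_{j-1}-S_j}$. Multiplying these matrices gives, almost surely,
\[\frac{\|A_{W_n}\|}{|A_{W_n}\theta_n|}\le C\sum_{j=0}^n2^{S_j-S_n}=2^{o(n)}.\]
The function $\theta\mapsto|A_w\theta|$ has Lipschitz constant at most $\pi\|A_w\|$. So (iii) also fails $o(n)$ times.

Condition (iv) says $\Delta_{i+l+2-m,m}(y)\le\beta m$. By the choice of $m$,
\begin{equation}
\sum_{i=1}^N\Prob\{(W_n,\theta_0)\text{ is not good at }i\}\le\frac Nl+o(n).\label{bad}
\end{equation}

\emph{Step 2: a forbidden range of distances.} Define the \emph{tag} of $(w,z)$ to be the sign of $g_w'$ together with $\lfloor S/\delta\rfloor$. Suppose $(w,z)$ and $(w',z)$ are good at $i$ and have the same tag, and let $y,y'$ be the two preimages of $z$. We claim that their distance $t$ is not in $[2^{-l}r,r]$.

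Suppose it is. Let $c_1,c_2$ be the constants in (i) and (ii) for $w$, and $c_1',c_2'$ those for $w'$. Let $\Lambda=[-u,v]$ with $u,v\in[2^{-l-2}r,2^mr]$. Using (i), (iii) and (ii) for $w$, in this order, gives
\[c_1\eta(y+\Lambda)\le(1+\delta)^2c_2\,\eta\big(z\pm2^{\delta-S}(1+\delta)^2\Lambda\big),\]
where $\pm$ is the common sign. Now use (ii), (iii) and (i) for $w'$, together with $|S-S'|\le\delta$. The result is
\begin{equation}
c\,\eta(y+\Lambda)\le\sigma\,\eta(y'+\sigma\Lambda),\qquad c=\frac{c_1c_2'}{c_2c_1'}.\label{translate}
\end{equation}
The choice of $\delta$ keeps all intervals within the permitted ranges. Exchanging $w$ and $w'$ replaces $c$ by $1/c$, so we may assume $c\ge1$. We treat $y'=y+t$; the case $y'=y-t$ is symmetric.

Let $\Lambda_k=[-t/4,v_k]$, where $v_0=t/4$ and $v_{k+1}=t+\sigma v_k$. For $k<k_0$ we have $v_k\le2k_0r$. The arcs $y+\Lambda_0$ and $y'+\sigma\Lambda_k$ are disjoint subsets of $y+\Lambda_{k+1}$. By (\ref{translate}),
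\[\eta(y+\Lambda_{k+1})\ge\eta(y+\Lambda_0)+\sigma^{-1}\eta(y+\Lambda_k).\]
Iterating and using $\sigma^{k_0}\le2$, we get
\[\eta(B(y,2k_0r))\ge\eta(y+\Lambda_{k_0-1})\ge\frac{k_0}2\,\eta(B(y,2^{-l-2}r)).\]
Since $k_0/2=2^{m-l-4}>2^{\beta m}$, this contradicts (iv).

\emph{Step 3: summation over scales.} Let $\Sigma$ be the tag of $(W_n,\theta_0)$. It takes $O(n)$ values. Put $u_i=H([\theta_n]_i\mid\theta_0,\Sigma)$. Given $\theta_0$, $\Sigma$ and $[\theta_n]_i$, Step 2 confines the values of $\theta_n$ coming from good pairs to three cells of level $i+l$. Conditioning on whether the pair is good, we obtain
\[u_{i+l}-u_i\le3+l\,\Prob\{(W_n,\theta_0)\text{ is not good at }i\}.\]
The sum of the left side over $1\le i\le N$ is at least $lu_N-l^2$. By (\ref{bad}), $u_N\le4N/l+o(n)$. Since $H(\Sigma)=O(\log n)$ and $l$ is arbitrary, the theorem follows.
\end{IEEEproof}

\section{Spectral radius of the P-F operator}\label{sec_radius}

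We first find a backward chain that accounts for the spectral radius. This is one half of a variational principle of a known kind; see \cite{ABL} for general versions.

\begin{lemma}\label{variational}
For each $s\ge2$ there is a backward chain such that, for all $n$,
\begin{equation}
n\log R(s)\le H(W_n\mid\theta_0)+E[\log\omega_{W_n}(\theta_n)].\label{var}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For a probability measure $\mu$ on $\T\times\{1,\ldots,Q\}$, let
\[\Psi(\mu)=H_\mu(\ell\mid\theta)+\int\log\omega_\ell(g_\ell^{-1}\theta)\,d\mu.\]
The conditional entropy is the infimum of $-\int\log q_\ell(\theta)\,d\mu$ over continuous positive probability vectors $q(\theta)$. So $\Psi$ is concave and upper semicontinuous.

Let $\theta_0$ maximize $\cL_s^n1$. Draw a word $w$ of length $n$ with probability proportional to $\omega_w(g_w^{-1}\theta_0)$, and put $\theta_j=g_{w_j}^{-1}\theta_{j-1}$. Let $\mu_j$ be the law of $(\theta_{j-1},w_j)$. Since $\theta_{j-1}$ is a function of the earlier letters,
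\begin{align*}
n\log R(s)&\le\log\cL_s^n1(\theta_0)\\
&=H(w)+E[\log\omega_w(\theta_n)]\le\sum_{j=1}^n\Psi(\mu_j).
\end{align*}
Any weak limit point $\mu$ of $n^{-1}\sum_j\mu_j$ has $\Psi(\mu)\ge\log R(s)$, and gives $\theta$ and $g_\ell^{-1}\theta$ the same law.

Write $\mu=\eta(d\theta)q_\ell(\theta)$. It is stationary for the Markov kernel that sends $(\theta,\ell)$ to $(g_\ell^{-1}\theta,\ell')$ with probability $q_{\ell'}(g_\ell^{-1}\theta)$. All stationary measures of this kernel have the same conditional probabilities $q_\ell$. On them, $\Psi$ is the integral of a fixed bounded Borel function. Some ergodic component therefore has $\Psi\ge\log R(s)$. For the corresponding chain, the right side of (\ref{var}) equals $n\Psi$.
\end{IEEEproof}

Arithmetic is used only in the next lemma, which replaces near coincidences by exact ones.

\begin{lemma}\label{separation}
Let the tuple be algebraic and let $s\ge2$. There is an integer $L$ such that, for all large $n$, all $\theta$, and all arcs $D$ of length $2^{-Ln}$,
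\[\sum_{|w|=n,\ g_w^{-1}\theta\in D}\omega_w(g_w^{-1}\theta)\le2K_n.\]
\end{lemma}
\begin{IEEEproof}
Here $C$ is independent of $n$ and $L$. Call an algebraic integer \emph{controlled} if its degree is at most $C$ and all its conjugates have modulus at most $2^{Cn}$. A nonzero controlled integer has norm of modulus at least one. Its own modulus is therefore at least $2^{-Cn}$, with a new $C$.

Choose nonzero multiples of the $A_\ell^{-1}$ with entries in the ring of integers of a real number field. Their products give multiples $G_w$ of $A_w^{-1}$ with controlled entries. Interchanging coordinates if necessary, assume $\theta$ is the line through $(t,1)$ with $|t|\le1$. For two words $w,w'$ in the sum, put
\[\phi(z)=\det\big(G_w(z,1)^{\top},\ G_{w'}(z,1)^{\top}\big).\]
This real polynomial has degree at most two and controlled coefficients, and $|\phi(t)|\le2^{(C-L)n}$.

If $\phi\ne0$, its leading coefficient $c_\phi$ has modulus at least $2^{-Cn}$. For large $L$, $\phi$ is then nonconstant and has a complex root within $2^{(C-L/2)n}$ of $t$. For any root $z$, the number $c_\phi z$ is a controlled integer. If $z\ne z'$ are roots of two such polynomials $\phi,\psi$, possibly equal, then $c_\phi c_\psi(z-z')$ is controlled and nonzero. Hence $|z-z'|\ge2^{-Cn}$.

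For large $L$, all the roots found near $t$ are therefore one number $t_*$. It is real, because its complex conjugate is an equally close root. If every $\phi$ is zero, put $t_*=t$. Let $\theta_*$ be the line through $(t_*,1)$. Then $g_w^{-1}\theta_*$ is the same for all words in the sum, so their total weight at $\theta_*$ is at most $K_n$. Finally,
\[\omega_w(g_w^{-1}\theta)=p_wJ_w^{-1}|A_w^{-1}\theta|^{-s}\]
has logarithmic derivative of modulus at most $2^{Cn}$. For large $L$, replacing $\theta$ by $\theta_*$ changes it by a factor of at most two.
\end{IEEEproof}

\begin{theorem}\label{formula}
For every algebraic tuple and every $s\ge2$,
\[R(s)=\max\{M(s),K(s)\}.\]
If the tuple is also free, then $R(s)=\max\{M(s),F(s)\}$.
\end{theorem}
\begin{IEEEproof}
The lower bound is in Lemma~\ref{reduction}. For the upper bound, take the chain of Lemma~\ref{variational}.

Suppose first that $h-a\ge\chi$. We have
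\[\log\omega_{W_n}(\theta_n)\le S_n+\log\big(p_{W_n}\|A_{W_n}\|^{s-2}\big)\]
and $n(a+\chi)\le H(W_n)$. By (\ref{var}) and Jensen's inequality,
\begin{align*}
n\log R(s)&\le H(W_n)+E\big[\log\big(p_{W_n}\|A_{W_n}\|^{s-2}\big)\big]\\
&\le\log\sum_{|w|=n}p_w\|A_w\|^{s-2}.
\end{align*}
Hence $R(s)\le M(s)$.

Suppose next that $h-a<\chi$. Take $L$ from Lemma~\ref{separation}. By Theorem~\ref{rigid},
\[H(W_n\mid\theta_0)=H(W_n\mid\theta_0,[\theta_n]_{Ln})+o(n).\]
Insert this in (\ref{var}) and apply Jensen's inequality conditionally on $(\theta_0,[\theta_n]_{Ln})$. Lemma~\ref{separation} gives $n\log R(s)\le\log(2K_n)+o(n)$, so $R(s)\le K(s)$.

Now let the tuple be free. Among the words of length $n$ with $g_w\theta'=\theta$, fix one, $w_0$. The elements $g_{w_0}^{-1}g_w$ are distinct, have word length at most $2n$, and fix $\theta'$. The stabilizer of $\theta'$ is a solvable subgroup of a free group, so it is cyclic. The $k$th power of a nontrivial element of a free group has length at least $|k|$. There are therefore at most $4n+1$ such words, and $K(s)=F(s)$.
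\end{IEEEproof}

For tuples that are not free, $K(s)$ accounts for many words sharing a fixed line. This is the mechanism behind the counterexamples in \cite{Usuki}.

\section{Converse theorems for Lyapunov densities}\label{sec_converse}

\begin{theorem}\label{sufficient}
Let the tuple be free and algebraic. For every $\gamma$ with $\gamma_*<\gamma\le1$, there is a Lyapunov density of polynomial type with rate $\gamma$. If also $\hat r\ne1$ and $\gamma_*<1$, then $\gamma_*$ is the infimum of the rates of all locally bounded Lyapunov densities.
\end{theorem}
\begin{IEEEproof}
Choose $s$ with $\max\{M(s),F(s)\}<\gamma$. Since $M(2)=1$, we have $s>2$. Theorem~\ref{formula} and Lemma~\ref{reduction} give the density. By Jensen's inequality, $M(s)<1$ implies $\lambda<0$. The last claim then follows from Theorem~\ref{necessary}.
\end{IEEEproof}

A density of polynomial type survives small changes of the matrices. This allows us to pass from algebraic tuples to an open set.

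\begin{theorem}\label{generic}
For each choice of positive probabilities, there is an open and dense set $\mathcal G\subset GL_2(\R)^Q$ with the following property. Suppose that $\lambda<0$, and that the tuple either lies in $\mathcal G$ or is free and algebraic with $\hat r\ne1$. Then the following are equivalent.
\begin{enumerate}
\item There is a locally bounded geometric Lyapunov density.
\item There is a geometric Lyapunov density of polynomial type.
\item For some $s>2$, both $M(s)<1$ and $F(s)<1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Condition 3) says that $\gamma_*<1$. The free algebraic case follows from Theorems~\ref{necessary} and~\ref{sufficient}.

For fixed $s$, each of $R(s)$, $M(s)$ and $F(s)$ is an infimum of continuous functions of the tuple. Hence
\[\mathcal U=\{R(s)<1\text{ for some }s>2\},\qquad\mathcal V=\{\gamma_*<1\}\]
are open, and $\mathcal U\subset\mathcal V$ by Lemma~\ref{reduction}. By Theorem~\ref{formula} and Lemma~\ref{dense}, $\mathcal U$ is dense in $\mathcal V$. So the union of $\mathcal U$ and the complement of $\overline{\mathcal V}$ is open and dense.

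Let $\mathcal G$ consist of the tuples in this union that are irreducible and have $\hat r\ne1$. Irreducibility is open by compactness of $\T$, and dense by Lemma~\ref{dense}. The condition $\hat r\ne1$ is open and dense because $\hat r$ is continuous and homogeneous \cite{Jungers}. Thus $\mathcal G$ is open and dense.

A tuple of $\mathcal G$ satisfying 3) lies in $\mathcal U$, so it satisfies 2) by Lemma~\ref{reduction}. Clearly 2) implies 1), and 1) implies 3) by Theorem~\ref{necessary}.
\end{IEEEproof}

\begin{corollary}\label{condition}
Let the tuple lie in $\mathcal G$, or be free and algebraic. If $\lambda<0$ and
\begin{equation}
p_\ell\,\|A_\ell\|\,\|A_\ell^{-1}\|<1,\qquad\ell=1,\ldots,Q,\label{cond}
\end{equation}
then there is a geometric Lyapunov density of polynomial type.
\end{corollary}
\begin{IEEEproof}
In the plane, $\|A_\ell\|\|A_\ell^{-1}\|=\|A_\ell\|^2/J_\ell$. Hence $F(s)\le\max_\ell p_\ell\|A_\ell\|^s/J_\ell<1$ for $s$ close to $2$. By Lemma~\ref{exists}, $\gamma_*<1$. Apply Theorem~\ref{generic} or Theorem~\ref{sufficient}.
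\end{IEEEproof}

Condition (\ref{cond}) holds whenever the matrices are close to the identity, as they are for a discretization with a small time step.

We finally return to hypothesis (\ref{pole}) for a nonlinear system $x_{n+1}=T_{\xi_n}(x_n)$. Let each $T_\ell$ be a $C^1$ diffeomorphism between neighborhoods of the origin in $\R^2$, with $T_\ell(0)=0$ and $DT_\ell(0)=A_\ell$. Near the origin, put
\[\PF_T\rho(x)=\sum_\ell p_\ell\,|\det D(T_\ell^{-1})(x)|\,\rho(T_\ell^{-1}x).\]

\begin{theorem}\label{nonlinear}
Let $s>2$. There exist $\gamma<1$, $a_1,a_2>0$ and a measurable $\rho$ satisfying (\ref{pole}) and $\PF_T\rho\le\gamma\rho$ almost everywhere near the origin if and only if $R(s)<1$. For an algebraic linearization, this is equivalent to $M(s)<1$ and $K(s)<1$. For a free algebraic linearization, it is equivalent to $M(s)<1$ and $F(s)<1$.
\end{theorem}
\begin{IEEEproof}
Since the maps are $C^1$, for fixed $n$ and $f\in C(\T)$ we have
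\[|x|^s\,\PF_T^n\rho_f(x)-\cL_s^nf(\R x)\to0\quad\text{as }x\to0.\]
If $R(s)<1$, the density of Lemma~\ref{reduction} therefore works near the origin, with a slightly larger rate. Conversely, a function $\rho$ as in the statement gives $\PF_T^n\rho_1\le(a_2/a_1)\gamma^n\rho_1$ on a punctured neighborhood depending on $n$, where $\rho_1=|x|^{-s}$. Letting $x\to0$ gives $\cL_s^n1\le(a_2/a_1)\gamma^n$, so $R(s)\le\gamma$. The remaining claims follow from Theorem~\ref{formula}.
\end{IEEEproof}

\section{Examples}\label{sec_examples}

\begin{example}[Densities unbounded on every open set]
Let $p_1=p_2=1/2$ and
\[A_1=\begin{pmatrix}6/5&0\\0&1/2\end{pmatrix},\qquad A_2=\tfrac12O_\varphi,\]
where $O_\varphi$ is rotation by $2\pi\varphi$. Put $\vartheta=\log2/\log(6/5)$. Assume that $1,\vartheta,\varphi$ are rationally independent, which excludes countably many $\varphi$. We have
\[E|A_\xi x|^2\le0.845|x|^2,\qquad E|A_\xi x|^3\le0.93|x|^3.\]
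So the system is mean square stable, and it has geometric Lyapunov densities by Lemma~\ref{exists}. It is irreducible and $\hat r=6/5$. The powers of $A_1$ give $F(s)\ge(6/5)^{s-1}$, so $\gamma_*>1$. By Theorem~\ref{necessary}, no Lyapunov density is locally bounded, even with rate one. The same argument applies to all nearby pairs of matrices.

For the given pair, more is true. Let $Z$ be the set of nonzero points near which a given Lyapunov density is not essentially bounded. It is nonempty and closed in $\R^2\setminus\{0\}$. By (\ref{oneword}), each $A_\ell$ maps it into itself. Applying $A_2$ if necessary, choose $x\in Z$ with first coordinate $x^{(1)}\ne0$. As $k\to\infty$,
\[A_2^jA_1^kx=(6/5)^{k-j\vartheta}\,O_{j\varphi}\,(x^{(1)},o(1))^{\top}.\]
By Kronecker's theorem, the pairs $(k-j\vartheta,\ j\varphi\bmod1)$ with $j,k$ arbitrarily large are dense in $\R\times\T$. Hence $Z=\R^2\setminus\{0\}$. \emph{Every Lyapunov density of this system is essentially unbounded on every nonempty open set.}

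Both maps contract area, and the Lyapunov function $V=|x|^3$ satisfies $E[J_\xi V(A_\xi^{-1}x)]\ge1.17\,V(x)$. These are the inequalities under which \cite[Sec.~V]{Vaidya} proposes a negative power of $V$ as a Lyapunov density. That construction thus needs a further hypothesis. The obstruction is local: since $R(s)\ge F(s)>1$, Theorem~\ref{nonlinear} rules out (\ref{pole}), for $s>2$ and rate less than one, for every nonlinear system with this linearization.
\end{example}

\begin{example}[Smooth densities up to the stability boundary]
Let $p_1=p_2=1/2$ and
\[A_1=t_1\begin{pmatrix}5&0\\0&3\end{pmatrix},\qquad A_2=t_2\begin{pmatrix}2&-1\\1&2\end{pmatrix},\]
with arbitrary real gains $t_1,t_2>0$. Modulo $5$, the images and kernels of the two integer matrices are spanned by $(0,1)$, $(1,0)$, $(2,1)$ and $(1,2)$. These lines are distinct, so the pair is free by Lemma~\ref{dense}. The condition numbers are $5/3$ and $1$, so (\ref{cond}) holds. By Corollary~\ref{condition}, a geometric density of polynomial type exists for every choice of gains with $\lambda<0$.
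\end{example}

\begin{example}[Sharpness of (\ref{cond})]
Given $\kappa>1$, take $A_1=\mathrm{diag}(2,d)$ with $0<d<2$ and $1<2p_1/d<\kappa$. Let the other matrices be small multiples of an irrational rotation. Then $\lambda<0$, $\hat r>1$, the tuple is irreducible, and the left side of (\ref{cond}) is less than $\kappa$ for all $\ell$. But $F(s)\ge2^{s-1}p_1/d$, so $\gamma_*>1$. These properties persist under small perturbations, as one sees by using the leading eigenvalue of $A_1$. By Theorem~\ref{necessary}, the constant one in (\ref{cond}) cannot be increased, even for generic tuples.
\end{example}

\section{Conclusions}\label{sec_concl}

For an open and dense set of almost surely exponentially stable planar linear systems with finite noise, two rates decide whether a geometric Lyapunov measure can have a locally bounded density. One is an average over noise sequences and the other is a worst case. When both are below one at a common exponent, a polynomial divided by a power of the norm suffices. Otherwise every search among continuous densities with geometric rate must fail, even if a quadratic Lyapunov function exists.

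We have not shown that the open and dense set has full Lebesgue measure, and we do not know whether Theorem~\ref{formula} holds without the algebraic hypothesis. The nonlinear result is local. The entropy argument uses that the space of lines is one-dimensional, and it leaves higher dimensions open.

\begin{thebibliography}{99}

\bibitem{Rantzer01}
A.~Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Systems Control Lett.}, vol.~42, pp. 161--168, 2001.

\bibitem{VM}
U.~Vaidya and P.~G. Mehta, ``Lyapunov measure for almost everywhere stability,'' \emph{IEEE Trans. Automat. Control}, vol.~53, pp. 307--323, 2008.

\bibitem{vanHandel}
R.~van Handel, ``Almost global stochastic stability,'' \emph{SIAM J. Control Optim.}, vol.~45, pp. 1297--1313, 2006.

\bibitem{Vaidya}
U.~Vaidya, ``Stochastic stability analysis of discrete time system using Lyapunov measure,'' arXiv:1503.04438, 2015.

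\bibitem{KCW}
\"O.~Karabacak, H.~Cornean, and R.~Wisniewski, ``Lyapunov densities for Markov processes: An application to quantum systems with non-demolition measurements,'' arXiv:2402.12257, 2024.

\bibitem{KWL}
\"O.~Karabacak, R.~Wisniewski, and J.-J. Leth, ``On the almost everywhere stability of discrete-time dynamical systems,'' arXiv:1609.07539, 2016.

\bibitem{PPR}
S.~Prajna, P.~A. Parrilo, and A.~Rantzer, ``Nonlinear control synthesis by convex optimization,'' \emph{IEEE Trans. Automat. Control}, vol.~49, pp. 310--314, 2004.

\bibitem{Rantzer02}
A.~Rantzer, ``A converse theorem for density functions,'' in \emph{Proc. 41st IEEE Conf. Decision and Control}, 2002.

\bibitem{Monzon}
P.~Monz\'on, ``On necessary conditions for almost global stability,'' \emph{IEEE Trans. Automat. Control}, vol.~48, pp. 631--634, 2003.

\bibitem{Angeli}
D.~Angeli, ``Some remarks on density functions for dual Lyapunov methods,'' in \emph{Proc. 42nd IEEE Conf. Decision and Control}, 2003.

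\bibitem{OM}
M.~Ogura and C.~F. Martin, ``A limit formula for joint spectral radius with $p$-radius of probability distributions,'' arXiv:1401.3026, 2014.

\bibitem{Hochman}
M.~Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy,'' \emph{Ann. of Math.}, vol.~180, pp. 773--822, 2014.

\bibitem{HS}
M.~Hochman and B.~Solomyak, ``On the dimension of Furstenberg measure for $SL_2(\R)$ random matrix products,'' \emph{Invent. Math.}, vol.~210, pp. 815--875, 2017.

\bibitem{Shmerkin}
P.~Shmerkin, ``On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions,'' \emph{Ann. of Math.}, vol.~189, pp. 319--391, 2019.

\bibitem{JR}
T.~Jordan and A.~Rapaport, ``Dimension of ergodic measures projected onto self-similar sets with overlaps,'' \emph{Proc. London Math. Soc.}, vol.~122, pp. 191--206, 2021.

\bibitem{Usuki}
S.~Usuki, ``On the $L^q$ dimension of stationary measures for M\"obius iterated function systems,'' arXiv:2501.13729, 2025.

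\bibitem{Rush}
T.~Rush, ``Frostman dimension of Furstenberg measure for $\mathrm{SL}(2,\R)$ random matrix products,'' arXiv:2601.14061, 2026.

\bibitem{GL}
Y.~Guivarc'h and \'E.~Le~Page, ``Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~52, pp. 503--574, 2016.

\bibitem{Austin}
T.~Austin, ``A new dynamical proof of the Shmerkin--Wu theorem,'' \emph{J. Mod. Dyn.}, vol.~18, pp. 1--11, 2022.

\bibitem{FK}
H.~Furstenberg and H.~Kesten, ``Products of random matrices,'' \emph{Ann. Math. Statist.}, vol.~31, pp. 457--469, 1960.

\bibitem{Tits}
J.~Tits, ``Free subgroups in linear groups,'' \emph{J. Algebra}, vol.~20, pp. 250--270, 1972.

\bibitem{FH}
D.-J. Feng and H.~Hu, ``Dimension theory of iterated function systems,'' \emph{Comm. Pure Appl. Math.}, vol.~62, pp. 1435--1500, 2009.

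\bibitem{ABL}
A.~B. Antonevich, V.~I. Bakhtin, and A.~V. Lebedev, ``On $t$-entropy and variational principle for the spectral radii of transfer and weighted shift operators,'' \emph{Ergodic Theory Dynam. Systems}, vol.~31, pp. 995--1042, 2011.

\bibitem{Jungers}
R.~Jungers, \emph{The Joint Spectral Radius: Theory and Applications}. Berlin: Springer, 2009.

\end{thebibliography}
\end{document}
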